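# Optimal Adaptive Sampling for Motif-Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order network analysis replaces a graph by its motif-weighted graph, in which each edge is weighted by the number of copies of a motif that contain it. Adaptive edge sampling estimates this object without bias, but the accuracy it can reach has not been determined. We give an adaptive sampler that keeps $O(k^2n/\varepsilon^2)$ edges in expectation, for any $n$-vertex graph and any motif with $k$ edges. It is unbiased for *every* subgraph, and on *every* run it approximates the motif Laplacian within a factor $1\pm\varepsilon$. The result extends the Batson–Spielman–Srivastava theorem from sums to multi-affine polynomials with positive semidefinite coefficients. In that generality the sample size is optimal for such samplers, jointly in degree, dimension and error. As consequences, spectral motif sparsifiers of linear size exist, and the optimal size of triangle cut sparsifiers is $\Theta(n/\varepsilon^2)$. For triangles we also give a single-pass sampler for random-order streams of $m$ edges. It has additive spectral error $\varepsilon\lambda$ and uses $\widetilde O(m/(\varepsilon^2\sqrt\lambda))$ memory, which for fixed $\varepsilon$ is optimal up to logarithms.

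## 1 Introduction

Small subgraphs, or motifs, often reveal structure in a network that single edges do not. A standard way to use them is to weight each edge by its motif count, and then to cluster or embed the vertices using the spectrum of the weighted graph [5]. On a large network one would like to do this from a small sample of edges. The difficulty is that a copy of a motif survives only if all of its edges do. The estimate is therefore a polynomial in the sampling variables, and removing one edge changes the importance of the others.

Ahmed and Duffield [1] addressed this by letting sampling weights adapt to the motifs in the current sample. They proved that products of inverse probabilities remain unbiased under such adaptation, and they measured the spectral error of the estimated motif-weighted graph in experiments. They gave no bound on that error. On some networks their unbiased estimator had larger error than uniform sampling, which they corrected by shrinkage. This leaves a basic question: *how small can an unbiased adaptive sample be, if it must preserve the motif-weighted graph?*

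The closest known result is due to Kapralov, Makarov, Silwal, Sohler and Tardos [13], who preserve motif *cuts* with $n\,\mathrm{polylog}(n)/\varepsilon^2$ edges. Jiang and Peng [12] proved a lower bound of $\Omega(n/\varepsilon^2)$ for triangle cuts. We know of no earlier spectral guarantee of near-linear size, and no guarantee of linear size, even for triangles.

**Contributions.** We answer the question up to a constant factor.

- Theorem 1 gives an unbiased adaptive sampler for every positive semidefinite subgraph statistic of degree $k$ and dimension $d$. It keeps $O(k^2d/\varepsilon^2)$ edges in expectation, and its spectral guarantee never fails. On every subgraph count, its variance is at most that of a uniform sample of comparable size.
- Corollary 1 shows that one sample of $O_r(n/\varepsilon^2)$ edges preserves the motif-weighted graphs of all motifs on at most $r$ vertices.
- Theorem 2 determines, up to logarithms and for fixed $\varepsilon$, the memory needed to approximate the triangle Laplacian with a given additive error in one random-order pass.
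- Theorem 3 shows that the size in Theorem 1 is optimal, and that independent sampling needs polynomially more edges for every connected motif with a cycle.

The sampler of Theorem 1 has access to the whole graph. Theorem 2(III) shows that its guarantee cannot be obtained with sublinear memory in one pass over an arbitrarily ordered stream.

## 2 Adaptive Sampling Framework

### 2.1 Notation and Problem Definition

Let $G=(V,K)$ have $n$ vertices and $m$ edges. A *sample* is a vector $x\in\mathbb R_{\ge0}^K$, and its support $\hat K$ is the set of retained edges. For $J\subseteq K$, the product $x^J=\prod_{e\in J}x_e$ estimates the presence of the subgraph $J$. A random sample is *unbiased* if $\mathbb E[x^J]=1$ for all $J\subseteq K$. The all-ones vector $\mathbf 1$ represents $G$ itself.

A *subgraph statistic* of degree $k\ge1$ and dimension $d$ is a polynomial
$$F(x)=\sum_{J\subseteq K,\ |J|\le k}x^J B_J,$$
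where each $B_J$ is a positive semidefinite $d\times d$ matrix. We seek a sample of small support with
$$(1-\varepsilon)F(\mathbf 1)\preceq F(x)\preceq(1+\varepsilon)F(\mathbf 1). \tag{1}$$

For a motif $M$ without isolated vertices, let $H$ be the set of its copies in $G$, not necessarily induced. Let $A_J$ and $L_J$ be the $n\times n$ adjacency matrix and Laplacian of a copy $J$, and put
$$A(x)=\sum_{J\in H}x^JA_J,\qquad L(x)=\sum_{J\in H}x^JL_J.$$
Then $A=A(\mathbf 1)$ and $L=L(\mathbf 1)$ are the adjacency matrix and Laplacian of the motif-weighted graph. We write $\|\cdot\|$ for the spectral norm and $\oplus$ for a block-diagonal sum.

### 2.2 Algorithm Description and Key Intuition

Algorithm 1 repeatedly selects the least important surviving edge and tosses a fair coin to delete it or double its value $x_e$. Equivalently, each edge holds one uniform random variable and survives while that variable is below a probability $p_e$. The algorithm halves these probabilities adaptively and reports $x_e=1/p_e$ for the survivors. This is the sampling mechanism of [1], with a new rule for the probabilities.

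We first normalize $F$. Every $B_J$ vanishes on the kernel of $F(\mathbf 1)$, so we restrict to the range and conjugate by $F(\mathbf 1)^{-1/2}$. We also append the $1\times1$ block $m^{-1}\sum_e x_e$. Now $F(\mathbf 1)=I$ in some dimension $d'\le d+1$. Define
$$X=(F(x)-I)\oplus(I-F(x)),\qquad F_e=\sum_{J\ni e}x^JB_J,$$
$$C_e=F_e\oplus F_e,\qquad \Delta_e=F_e\oplus(-F_e).$$

The algorithm keeps a barrier $u$ above the spectrum of the error matrix $X$. With $R=(uI-X)^{-1}$, the *importance* of an edge is
$$w_e=\frac{\operatorname{tr}(RC_e)}{\operatorname{tr}R}+\frac{\operatorname{tr}(R^2C_e)}{\operatorname{tr}R^2}+\frac{k\,x_e}{m}. \tag{2}$$
All these quantities refer to the current $x$ and $u$. The first two terms are large if the surviving motifs through $e$ act in directions where the error is already near the barrier. The third prevents very large inverse probabilities.

> **Algorithm 1: Adaptive Barrier Sampling**
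>
> **Input:** normalized statistic $F$, error $\varepsilon\in(0,1]$. **Output:** sample $x$.
>
> 1. Set $b=\lceil10^5k^2(d+1)/\varepsilon^2\rceil$ and $\phi=8d'/\varepsilon$.
> 2. Set $x\gets\mathbf 1$, $u\gets\varepsilon/4$, $S\gets0$. If $m\le b$, return $x$.
> 3. For $\beta=m,\ m-\frac14,\ m-\frac12,\dots,\ b+\frac14$, **if** $|\hat K|\ge\beta$ and $S\le\varepsilon/4$:
>    - Choose $e\in\hat K$ with the least $w_e$.
>    - Set $\theta=6k/\beta$ and $a=\operatorname{tr}(R^2\Delta_e)/\operatorname{tr}R^2$.
>    - Draw a uniform sign $\sigma\in\{-1,+1\}$.
>    - Update $x_e\gets(1+\sigma)x_e$, $\ S\gets S+\sigma a$, $\ u\gets u+\sigma a+20\theta^2\phi$.
> 4. Return $x$.

The analysis has three ingredients. First, $F$ is affine in each single variable, so one step changes $X$ by exactly $\sigma\Delta_e$, however much the motifs overlap. Second, the barrier moves with the same coin as the edge. This cancels the first-order change of the potential $\operatorname{tr}R$ for *both* outcomes, so the coin can be left fair. Third, the budget $\beta$ follows a fixed schedule. The number of steps is therefore bounded, which makes the estimators exactly unbiased.

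### 2.3 Unbiased Spectral Estimation of General Subgraphs

All proofs are in Appendix A.

**Theorem 1 (Unbiased Spectral Estimation).** *For every subgraph statistic $F$ and $\varepsilon\in(0,1]$, Algorithm 1 has the following properties.*

*(I) Its output always satisfies (1).*

*(II) Its output is unbiased. With $q=\min\{1,b/(12m)\}$, all $J,J'\subseteq K$ satisfy*
$$\operatorname{Cov}(x^J,x^{J'})\le q^{-|J\cap J'|}-1.$$

*(III) For every integer $t\ge b$,*
$$\mathbb P\big[|\hat K|>2t\big]\le12\exp\big(-\varepsilon^2t/(5000k^2)\big).$$
*In particular, $\mathbb E|\hat K|=O(k^2d/\varepsilon^2)$.*

*(IV) The signs can be chosen deterministically, with polynomially many arithmetic operations, so that (1) holds and $|\hat K|\le2b$.*

The bound in (II) is the covariance under independent sampling at rate $q$. Hence every subgraph count, even one unrelated to $F$, has variance at most its variance under that uniform sample. An unbiased sampler must keep all of $K$ with positive probability, since $\mathbb E[x^K]=1$. This is why (III) is a tail bound.

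### 2.4 Special Case of Motif-Weighted Graphs

**Corollary 1.** *For every graph and every motif with $k$ edges, there is an unbiased sample of expected size $O(k^2n/\varepsilon^2)$ that always satisfies:*

*(I) $(1-\varepsilon)L\preceq L(x)\preceq(1+\varepsilon)L$;*

*(II) $\|A(x)-A\|\le\varepsilon\|A\|$;*

*(III) the number of copies through each vertex is estimated within $1\pm\varepsilon$;*

*(IV) if the motif has three vertices, the number of copies crossing each cut is estimated within $1\pm\varepsilon$.*

*Expected size $O_r(n/\varepsilon^2)$ suffices for all motifs on at most $r$ vertices at once. Samples of these sizes satisfying (I)–(IV) can also be found deterministically.*

Part (II) bounds the relative spectral error used in the experiments of [1]. The proof also covers weighted graphs, where a copy has the product of its edge weights, and directed motifs, where directions are ignored in forming $A_J$.

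**Complexity Analysis.** There are at most $4m$ rounds. Each needs $O(1)$ matrix inversions and products, and one scan of the nonzero coefficients $B_J$. For a fixed motif, the number of arithmetic operations is polynomial in $n$.

## 3 Single-Pass Estimator for Triangles

In this section the motif is the triangle. The graph is simple and unweighted, $m$ is known, and the edges arrive in uniformly random order. The value $x_e$ must be fixed when $e$ arrives. A word of memory holds a vertex name or a real number, and $\widetilde O$ hides powers of $\log m$.

An arriving edge may matter because of the triangles it closes, or because of triangles that will be completed later. The sample reveals the first kind. To anticipate the second kind, we keep small *pilot* samples from the start of the stream.

### 3.1 Online Importance Scores

Fix $\lambda\in[1,m]$ and $\delta>0$. For a large absolute constant $C$, set
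$$\ell=\lceil C\log m\rceil,\qquad \eta=\varepsilon^2/\ell,\qquad \gamma=\varepsilon/\ell,\qquad p=\frac1{\gamma\sqrt{\eta\lambda}}.$$
If $p\ge1$ we store the whole graph, so assume $p<1$.

Give each edge $\ell$ independent uniform labels $\tau_{e,j}\in[0,1]$, and suppose that edges arrive in increasing order of $\tau_e=\min_j\tau_{e,j}$. The algorithm can create this situation on a random-order stream. It generates the order statistics of the $m$ minima one at a time, and draws each label vector conditionally on its minimum.

A *wedge* is a path with two edges. For each $j\le\ell$ there are two pilots, and a pilot *sees* each wedge with some probability $\rho$.

- The **early pilot** stores the edges with $\tau_{e,j}\le p$ and sees every stored wedge. Here $\rho=p^2$. It is *ready* for $e$ if $\tau_e>p$.
- The **late pilot** selects vertices pairwise independently with probability $p$. It stores the edges with $\tau_{e,j}\le\gamma$ that meet a selected vertex, and sees the stored wedges whose center is selected. Here $\rho=\gamma^2p$. It is *ready* for $e$ if $\tau_e>\gamma$.

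For a pilot $P$, define
$$Y_e^P=\rho^{-1}\sum_{J\ni e:\ P\text{ sees }J\setminus e}L_J.$$

A *scorer* receives weighted Laplacians $Y_1,Y_2,\dots$. On receiving $Y_i$, it returns a number between $\operatorname{tr}(\Psi_i^{-1}Y_i)$ and twice that value, where $\Psi_i=\delta I+Y_1+\dots+Y_i$. Appendix A gives a deterministic implementation in small memory. Each pilot has its own scorer, and one more scorer serves the sample.

> **Algorithm 2: Single-Pass Triangle Sampling**
>
> For each arriving edge $e$, update the pilots and then:
>
> 1. If $\tau_e\le p$, set $x_e=1$ and move to the next edge.
> 2. Send $Y_e^P$ to the scorer of each ready pilot $P$. Let $s_e$ be the largest score.
> 3. If $\tau_e\le\gamma$, set $x_e=1$ when $s_e\ge\eta$, and otherwise *suppress* $e$ by setting $x_e=0$. Move to the next edge.
> 4. Send $Y_e^*=\sum_{J\text{ completed by }e}x^{J\setminus e}L_J$ to the sample's scorer, and call the score $c_e$.
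> 5. Let $p_e=\min\{1,\ p+(s_e+c_e)/\eta\}$. Set $x_e=1/p_e$ with probability $p_e$, and $x_e=0$ otherwise.

Suppression is the only source of bias. Like the shrinkage in [1], it accepts a small bias to avoid the variance caused by large inverse probabilities.

### 3.2 Accuracy and Memory

**Theorem 2 (Single-Pass Spectral Estimation).** *Run Algorithm 2 with $\varepsilon$ divided by a suitable absolute constant.*

*(I) Take $\delta=\lambda$. For every graph, the expected peak memory is $\widetilde O(m/(\varepsilon^2\sqrt\lambda))$ words. With probability at least $1-1/m$,*
$$(1-\varepsilon)L-\varepsilon\lambda I\preceq L(x)\preceq(1+\varepsilon)L+\varepsilon\lambda I. \tag{3}$$

*(II) Suppose that every edge of positive weight in the triangle-weighted graph has effective resistance at most $1/\lambda$, and take $\delta=n^{-2}$. The expected peak memory is $\widetilde O((n+m/\sqrt\lambda)/\varepsilon^2)$ words. With probability at least $1-1/m$, we have $(1-\varepsilon)L\preceq L(x)\preceq(1+\varepsilon)L$.*

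*(III) Let $\varepsilon\le1/4$ and $\lambda\le m/10$. Any summary that yields a matrix satisfying (3) with probability $2/3$ needs $\Omega(m/\sqrt\lambda)$ bits in the worst case, even if computed offline. In one pass over an arbitrarily ordered stream, $\Omega(m)$ bits are needed.*

Applying Corollary 1 to the output reduces it to $O(n/\varepsilon^2)$ edges, at the cost of a constant factor in $\varepsilon$.

## 4 Optimality & Discussion

**Theorem 3 (Lower Bounds).** *Let $G$ be the complete graph on $n$ vertices.*

*(I) Let $s\ge1$, $\varepsilon\le1/20$ and $n-1\ge s^2/\varepsilon^2$. Let $F$ be the diagonal statistic that counts the $s$-edge stars and the $2s$-edge stars centered at each vertex, so that $k=2s$ and $d=2n$. Every sample satisfying (1) has $\Omega(k^2d/\varepsilon)$ edges. Every unbiased sample that always satisfies (1) has expected size $\Omega(k^2d/\varepsilon^2)$.*

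*(II) For any fixed motif, $\varepsilon\le1/2$ and sufficiently large $n$, every sample satisfying Corollary 1(I) has $\Omega(n/\varepsilon^2)$ edges.*

*(III) Fix a motif with $r$ vertices and $k$ edges. Sample the edges independently with arbitrary probabilities $p_e>0$ and values $1/p_e$. If Corollary 1(III) holds for $\varepsilon=1/2$ with probability at least $1/2$, then $\sum_ep_e=\Omega(n^{2-(r-1)/k})$.*

Part (I) shows that Theorem 1 is tight in $k$, $d$ and $\varepsilon$ together. By (II), allowing bias saves at most a constant factor in the worst case for a fixed motif. By (III), independent sampling needs $\Omega(n^{4/3})$ edges for triangles and $\Omega(n^{2-2/r})$ edges for $r$-cliques, whereas adaptive sampling needs $O_r(n)$.

Our constants are not optimized, and we make no empirical claims. For motifs with four or more vertices, the cut function of [13] counts each crossing copy once and is in general not a Laplacian quadratic form. Corollary 1 does not cover that function. Theorem 2 is limited to triangles.

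## 5 Related Work

The earlier work falls into three areas: (1) motif sparsification, (2) spectral sparsification, and (3) graph stream sampling.

*Motif Sparsification.* Kapralov et al. [13] introduced motif cut sparsifiers with product weights. The idea of repeatedly thinning edges of low motif importance is theirs, as is the observation that uniform sampling needs about $n^{4/3}$ edges for triangles. Jiang and Peng [12] gave quantum constructions of size $\widetilde O(n/\varepsilon^2)$. Corollary 1(IV) matches their $\Omega(n/\varepsilon^2)$ lower bound.

*Spectral Sparsification.* The resolvent potential comes from Batson, Spielman and Srivastava [4]. Their theorem, extended to semidefinite summands in [8], gives the case $k=1$ of Theorem 1(IV) with better constants. It could be applied one color at a time if the edges had a bounded coloring in which no copy repeats a color. Already for triangles in a clique, no such coloring exists. Barriers that follow the current matrix appear in [3], randomized barrier arguments in [7, 17], and martingale analyses of repeated sampling in [15]. Other linear-size constructions include [16, 19, 21]. All of these treat statistics that are linear in the edge values.

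*Graph Stream Sampling.* Weighting edges by their sampled motifs, and proving unbiasedness by martingales, are due to [1, 2]. Local triangle counts under uniform reservoirs are studied in [9]. McGregor and Vorotnikova [18] estimate the global triangle count $T$ in random order with $\widetilde O(m/(\varepsilon^2\sqrt T))$ memory; see also [10]. Our pilots adapt their use of a prefix to recognize heavy edges. Online leverage scores and their log-determinant bound come from [7]; see [11] for adaptive streams.

## Broader Impact

This work is theoretical. It shows that a reweighted subgraph of linear size can stand in for a network in spectral analyses of all its small motifs. Such a sample consists of real edges and gives no privacy protection.

## A Theorem Proofs

### Proof of Theorem 1

Assume $m>b$, since otherwise all claims are immediate. We begin with a single step.

**Lemma 1.** *Suppose that $uI-X\succ0$, $\operatorname{tr}R\le\phi$, $w_e\le\theta$ and $\theta\phi\le1/20$. For either sign $\sigma$, the updated quantities satisfy $u'I-X'\succ0$ and $\operatorname{tr}R'\le\operatorname{tr}R$.*

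*Proof.* Write $C=C_e$, $\Delta=\Delta_e$, $\kappa=20\theta^2\phi$ and $c=\sigma a+\kappa$. From (2),
$$\operatorname{tr}(RC)\le\theta\phi,\qquad \operatorname{tr}(R^2C)\le\theta\operatorname{tr}R^2.$$
Since $-C\preceq\Delta\preceq C$, we have $|a|\le\theta$. Also $\kappa\le\theta$, so $|c|\le2\theta$.

As $F$ is affine in $x_e$, we have $X'=X+\sigma\Delta$. Put $U=\sigma R^{1/2}\Delta R^{1/2}$ and $Y=U-cR$. Then
$$u'I-X'=R^{-1/2}(I-Y)R^{-1/2}.$$
The matrix $R$ has the same two diagonal blocks as $X$, so $U^2=(R^{1/2}CR^{1/2})^2$. It follows that
$$\|U\|\le\theta\phi,\qquad U^2\preceq\theta\phi\,R^{1/2}CR^{1/2}.$$
Since $\|R\|\le\phi$, we get $\|Y\|\le3\theta\phi<1/2$. Thus $u'I-X'\succ0$ and $(I-Y)^{-1}\preceq I+Y+2Y^2$, which gives
$$\operatorname{tr}R'\le\operatorname{tr}R+\operatorname{tr}(RY)+2\operatorname{tr}(RY^2).$$
By the choice of $a$,
$$\operatorname{tr}(RY)=\sigma\operatorname{tr}(R^2\Delta)-c\operatorname{tr}R^2=-\kappa\operatorname{tr}R^2.$$
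Finally, $Y^2\preceq2U^2+2c^2R^2$, so
$$2\operatorname{tr}(RY^2)\le4\theta\phi\operatorname{tr}(R^2C)+16\theta^2\operatorname{tr}R^3\le20\theta^2\phi\operatorname{tr}R^2=\kappa\operatorname{tr}R^2.\qquad\square$$

Number the rounds from $0$, and write $\beta_j=m-j/4$ and $\theta_j=6k/\beta_j$. The choice of $b$ gives $\theta_j\phi\le1/20$ and $\theta_j\le\varepsilon/4$ in every round. For integers $t\in[b,m]$, comparison with an integral gives
$$\sum_{j:\ \beta_j>t}\theta_j^2\le144k^2/t. \tag{4}$$

**(I)** We prove by induction that
$$uI-X\succ0,\qquad\operatorname{tr}R\le\phi,\qquad u\le\varepsilon. \tag{5}$$
Initially $X=0$ and $\operatorname{tr}R=2d'/(\varepsilon/4)=\phi$.

Suppose that (5) holds before a step. Then $\|F(x)-I\|\le\varepsilon$, so $F(x)\preceq2I$. The appended block gives $\sum_ex_e\le2m$. Each monomial has at most $k$ variables, so
$$\sum_eF_e\preceq kF(x)\preceq2kI.$$
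Each of the three terms in (2) therefore sums to at most $2k$ over the edges. Since $|\hat K|\ge\beta$, the chosen edge has $w_e\le6k/\beta=\theta$. Lemma 1 preserves the first two conditions in (5).

A step is taken only if $S\le\varepsilon/4$, and it changes $S$ by at most $\theta$. Hence $S\le\varepsilon/2$ afterwards. By (4),
$$u\le\frac\varepsilon4+\frac\varepsilon2+20\phi\cdot\frac{144k^2}{b}=\frac{3\varepsilon}4+\frac{23040\,k^2d'}{\varepsilon b}\le\varepsilon.$$
This completes the induction, and (5) implies (1).

**(II)** Each round leaves $x^J$ unchanged or multiplies it by $1+\sigma$, and which case occurs is decided before $\sigma$ is drawn. So $x^J$ is a martingale over a fixed finite number of rounds, and $\mathbb E[x^J]=1$.

A chosen edge has $kx_e/m\le6k/b$. Its value after doubling is at most $12m/b$. Thus $x_e\le1/q$ always, and
$$\mathbb E[x^Jx^{J'}]=\mathbb E[x^{J\cup J'}x^{J\cap J'}]\le q^{-|J\cap J'|}.$$

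**(III)** Draw a sign $\sigma_j$ in every round, whether or not it is used. Define
$$N_0=m,\qquad N_{j+1}=N_j-\mathbf 1\{N_j\ge\beta_j,\ \sigma_j=-1\}.$$
Until $S$ first exceeds $\varepsilon/4$, the sample size before round $j$ is $N_j$.

Let $Z_j=N_j-\beta_j$. If $Z_j\ge0$, the conditional mean of $\exp(Z_{j+1})$ is
$$\tfrac12\big(\exp(1/4)+\exp(-3/4)\big)\exp(Z_j)\le0.88\exp(Z_j).$$
If $Z_j<0$, then $\exp(Z_{j+1})\le1.29$. Since $Z_0=0$ and $0.88\cdot11+1.29\le11$, induction gives $\mathbb E\exp(Z_j)\le11$.

The claim is trivial for $t>m$. For $t\in[b,m]$, take $j=4(m-t)$, so that $\beta_j=t$. Markov's inequality gives $\mathbb P[N_j>2t]\le11\exp(-t)$. The process $S$ is a martingale whose increment in round $i$ is at most $\theta_i$ in absolute value. By the maximal Azuma–Hoeffding inequality and (4), it exceeds $\varepsilon/4$ within the first $j$ rounds with probability at most $\exp(-\varepsilon^2t/(4608k^2))$. The support never grows, so adding these two probabilities proves the tail bound. Summing over $t$ bounds the expectation.

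**(IV)** Let $j^*=4(m-b)$ be the number of rounds, and let $S_j$ be the value of $S$ before round $j$. The process
$$\Xi_j=\frac{16}{\varepsilon^2}\Big(S_j^2+\sum_{j\le i<j^*}\theta_i^2\Big)+\mathbb P[N_{j^*}>2b\mid N_j]$$
is a supermartingale, and
$$\Xi_0\le2304k^2/(\varepsilon^2b)+11\exp(-b)<1.$$
The conditional probability is computable by dynamic programming over $(j,N_j)$. In each round, choose a sign that does not increase $\Xi$. Then $|S|<\varepsilon/4$ throughout, so the final sample size is $N_{j^*}$. At the end the conditional probability is an indicator smaller than $1$, so $N_{j^*}\le2b$. Part (I) holds for every sequence of signs. $\blacksquare$

### Proof of Corollary 1

Choose $y>0$ with $Ay\le\|A\|y$ entrywise, by taking a Perron vector on each component of the motif-weighted graph. Let $P_J$ be diagonal with entries $(A_Jy)_v/y_v$. For every $z\in\mathbb R^V$,
$$z^\top(P_J\pm A_J)z=\sum_{uv\in J}\Big(\sqrt{y_v/y_u}\,z_u\pm\sqrt{y_u/y_v}\,z_v\Big)^2\ge0.$$
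Moreover, $P=\sum_JP_J\preceq\|A\|I$.

Apply Theorem 1 with $B_J$, for $J\in H$, equal to the direct sum of the following matrices:

- $L_J$;
- $P_J+A_J$ and $P_J-A_J$;
- the diagonal indicator of the vertices of $J$;
- the Laplacian of the clique on those vertices.

The dimension is $5n$, and (1) holds block by block. The first and fourth blocks give (I) and (III). For a three-vertex copy, the quadratic form of the last block at the indicator of a cut is $2$ if the copy crosses the cut and $0$ otherwise. This gives (IV).

For (II), let $E_\pm$ be the errors in the second and third blocks. Then $|z^\top E_\pm z|\le\varepsilon z^\top(P\pm A)z$ and $A(x)-A=(E_+-E_-)/2$. Therefore
$$|z^\top(A(x)-A)z|\le\varepsilon z^\top Pz\le\varepsilon\|A\|\,\|z\|^2.$$
For all motifs on at most $r$ vertices, take the direct sum of their statistics. It has dimension $O_r(n)$ and degree at most $r^2$. $\blacksquare$

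### Proof of Theorem 2

For the upper bounds we ignore isolated vertices, so $n\le2m$. We use the matrix Freedman inequality [20]. Let $D_i$ be symmetric $N\times N$ martingale differences such that, always, $\|D_i\|\le\omega$ and $\sum_i\mathbb E[D_i^2\mid\text{past}]\preceq\omega\mu I$. Then
$$\mathbb P\Big[\big\|\textstyle\sum_iD_i\big\|\ge t\Big]\le2N\exp\Big(-\frac{t^2}{2\omega(\mu+t/3)}\Big). \tag{6}$$
In particular, $\|\sum_iD_i\|\le\mu+\ell\omega$ except with probability $2N\exp(-3\ell/8)$. Below, "with high probability" means with failure probability at most $m^{-3}$, which holds when $C$ is large enough.

Put
$$Q=L+\delta I,\qquad \widetilde L_J=Q^{-1/2}L_JQ^{-1/2},\qquad \widetilde B_e=\sum_{J\ni e}\widetilde L_J,\qquad \alpha_e=\|\widetilde B_e\|.$$
Then $\sum_e\widetilde B_e\preceq3I$. In both (I) and (II),
$$\|\widetilde L_J\|\le3/\lambda. \tag{7}$$
In (I), this follows from $\|L_J\|=3$. In (II), the unit Laplacian of each of the three edges of $J$ is at most $L/\lambda$, by the resistance assumption.

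**Step 1: Memory.** A scorer keeps a matrix $\Psi_i'$ with $\Psi_i/2\preceq\Psi_i'\preceq\Psi_i$, and returns $\operatorname{tr}(\Psi_i'^{-1}Y_i)$. By [4], a weighted graph on $n'$ vertices can be reduced deterministically to $O(n'/\zeta^2)$ edges with spectral error $\zeta$. A scorer receives $\mathrm{poly}(m)$ weighted edges in total. We merge them along a binary tree, reduce after each merge with $\zeta=\Theta(1/\log m)$, and rescale the result. This stores $O(n'\log^3m)$ edges, where $n'$ counts the vertices touched so far. The scores and the quantities used in [4] require only sparse linear solves, which conjugate gradients performs in linear space.

Every triangle sent to a scorer contains a stored wedge. So $n'$ is at most twice the number of edges in the pilots and the sample, and it remains to bound that number.

For any scorer, $\operatorname{tr}(\Psi_i^{-1}Y_i)\le\log\det\Psi_i-\log\det\Psi_{i-1}$. The expected sum of its inputs is at most $3L$. For a pilot, this holds because $\mathbb E\sum_eY_e^P=3L$. For the sample, condition on the labels and vertex selections, which determine the suppressed edges. Each product $x^{J\setminus e}$ then has mean $0$ or $1$.

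By concavity of $\log\det$, Hadamard's inequality and $L_{vv}\le\deg(v)^2$, the expected total score of each scorer is at most
$$2\Lambda,\qquad\text{where }\Lambda=\sum_v\log\big(1+3\deg(v)^2/\delta\big).$$
Hence the pilots and the sample hold $O(\ell pm+\ell\Lambda/\eta)$ edges in expectation. For $\delta=\lambda$, the inequality $\log(1+t)\le\sqrt t$ gives $\Lambda=O(m/\sqrt\lambda)$. For $\delta=n^{-2}$, we have $\Lambda=O(n\log n)$. These are the stated memory bounds.

**Step 2: The pilots recognize important edges.** Fix an edge $e$ and a pilot $P$ with $\alpha_e\ge48/(\rho\lambda)$. Choose a deterministic vector $z$ with
$$z^\top Qz=1,\qquad\sum_{J\ni e}z^\top L_Jz=\alpha_e.$$
The wedges $J\setminus e$ are edge-disjoint and have distinct centers. By (7), $z^\top Y_e^Pz$ is thus a sum of pairwise independent terms in $[0,3/(\rho\lambda)]$, with mean $\alpha_e$. By Chebyshev's inequality, it is at least $\alpha_e/2$ with probability at least $3/4$. By Markov's inequality, $z^\top(\delta I+\sum_{f\in K}Y_f^P)z\le12$ with probability at least $3/4$.

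If both events hold and $P$ is ready for $e$, its score is at least $\alpha_e/24$, because $\operatorname{tr}(\Psi^{-1}Y)\ge z^\top Yz/z^\top\Psi z$. The two events depend only on $P$, and the $\ell$ pilots of each type are independent. Note that $1/(p^2\lambda)\le\eta$ and $1/(\gamma^2p\lambda)=\eta p$. Except with probability $2m2^{-\ell}$, all edges therefore satisfy
$$\begin{aligned}\alpha_e&\le\max\{24s_e,\ 48\eta\}&&\text{if }\tau_e>p,\\ \alpha_e&\le\max\{24s_e,\ 48\eta p\}&&\text{if }\tau_e>\max\{p,\gamma\}.\end{aligned} \tag{8}$$

**Step 3: The bias is small.** Under (8), every suppressed edge has $\alpha_e\le48\eta$ and $\tau_e\le\gamma$. The sum of $\widetilde L_J$ over triangles containing a suppressed edge is then at most
$$\sum_{e:\ \alpha_e\le48\eta}\mathbf 1\{\tau_e\le\gamma\}\,\widetilde B_e.$$
We bound this last sum without conditioning on (8). Its indicators are independent, with mean at most $\ell\gamma=\varepsilon$. Apply (6) to the centered sum with $\omega=48\eta$ and $\mu=3\varepsilon$. With high probability, the uncentered sum has norm at most $6\varepsilon+48\ell\eta\le54\varepsilon$.

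**Step 4: The remaining triangles concentrate.** Condition on labels and vertex selections that satisfy (8). From now on, $J$ ranges over the triangles with no suppressed edge, and $J_1,J_2,J_3$ are its edges in arrival order. Give each edge the value $1$ until it is processed. Define
$$\Phi_i(x)=\sum_Jx_{J_1}\cdots x_{J_i}\widetilde L_J\quad(i=1,2,3),\qquad\Phi=\Phi_1\oplus\Phi_2\oplus\Phi_3.$$
Then $\Phi(\mathbf 1)\preceq I$, and $\Phi(x)$ is a martingale with differences $(x_e-1)\partial_e\Phi$. When $e$ arrives, each block of $\partial_e\Phi$ lies between $0$ and
$$\Gamma_e=\sum_{J:\,J_1=e}\widetilde L_J+\sum_{J:\,J_2=e}x_{J_1}\widetilde L_J+\sum_{J:\,J_3=e}x_{J_1}x_{J_2}\widetilde L_J.$$

The first sum has norm at most $\alpha_e$. In the second sum the edges $J_1$ are distinct, and each $x_{J_1}$ lies in $[0,1/p]$ and has conditional mean $1$. Apply (6) with $\omega=3/(p\lambda)$ and $\mu=\alpha_e$. With high probability, for all $e$,
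$$\Big\|\sum_{J:\,J_2=e}x_{J_1}\widetilde L_J\Big\|\le2\alpha_e+\frac{3\ell}{p\lambda}\le2\alpha_e+3\eta p. \tag{9}$$

Stop the martingale just before processing $e$ if (9) fails for $e$ or if $\|\Phi(x)-\Phi(\mathbf 1)\|>\varepsilon$. Both conditions are determined before the coin of $e$ is drawn.

Only edges that reach line 5 with $p_e<1$ give nonzero differences. Consider such an edge before stopping. We have $\Phi_2(x)\preceq2I$, so the sample's scorer, after receiving $Y_e^*$, has $\Psi\preceq\delta I+2Q\preceq3Q$. The third sum in $\Gamma_e$ therefore has norm at most $\operatorname{tr}(Q^{-1}Y_e^*)\le3c_e$. With (8) and (9), this gives
$$\|\Gamma_e\|\le3\alpha_e+3\eta p+3c_e\le147\eta\,p_e.$$
So the difference has norm at most $\omega=147\eta$, and its conditional second moment is at most $\omega\,\partial_e\Phi$.

Let $x$ be the state just before the last edge that the stopped process handles. Each $\Gamma_e$ uses only values fixed before $e$, so the sum over the handled edges satisfies
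$$\sum_e\Gamma_e\preceq I+\Phi_1(x)+\Phi_2(x)\preceq5I.$$
Now apply (6) with $\mu=5$ and $t=\varepsilon$. The stopped martingale ends at distance at least $\varepsilon$ from $\Phi(\mathbf 1)$ with probability at most $6n\exp(-\ell/1764)$. Hence, with high probability, the process never stops and ends with $\|\Phi_3(x)-\Phi_3(\mathbf 1)\|\le\varepsilon$.

Together with Step 3, this yields
$$-55\varepsilon Q\preceq L(x)-L\preceq55\varepsilon Q.$$
Rescaling $\varepsilon$ proves **(I)**. For **(II)**, the matrix $L(x)-L$ vanishes on $\ker L$. Since $L$ has integer weights, its nonzero eigenvalues are at least $n^{-2}$. Thus $Q\preceq2L$ on the range of $L$, and (II) follows.

**(III)** A matrix satisfying (3) distinguishes $L_{vv}=0$ from $L_{vv}\ge\lambda$ at every vertex. Let $s=\lceil\sqrt\lambda\rceil+2$, and take $N=\lfloor m/\binom s2\rfloor\ge1$ disjoint $s$-cliques. For each of the $Ns$ positions, reserve two vertex names and use one of them according to an input bit. Pad to $m$ edges with a disjoint matching. A used name has $L_{vv}=(s-1)(s-2)\ge\lambda$, and an unused name has $L_{vv}=0$. The summary recovers all $Ns=\Omega(m/\sqrt\lambda)$ bits with probability $2/3$, so it has $\Omega(Ns)$ bits.

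For arbitrary order we reduce from the indexing problem, as in [6]. Encode $\lfloor m/2\rfloor$ bits by sending $u_iv_i$ or $u_iv_i'$ for each $i$. To query bit $i$, append $\lceil\lambda\rceil$ new common neighbors of $u_i$ and $v_i$, and pad with a matching. The diagonal entry of $L$ at $u_i$ is $2\lceil\lambda\rceil$ or $0$ according to that bit. One-way communication of a queried bit needs a number of bits linear in the input length [14], which gives $\Omega(m)$. $\blacksquare$

### Proof of Theorem 3

**(I)** Fix a vertex $v$ and a sample satisfying (1). Put $D=n-1$ and $y_f=x_f/D$ for the edges $f$ at $v$. Let $e_j$ be the $j$th elementary symmetric polynomial, and put $E_j=j!\,e_j(y)$. At $x=\mathbf 1$ and for $j\le2s$, we have $E_j=\prod_{i<j}(1-i/D)\in[1-\varepsilon,1]$. Thus (1) gives
$$E_s,\ E_{2s}\in[1-2\varepsilon,\ 1+\varepsilon].$$

Let $T,T'$ be independent $s$-subsets of these edges, each drawn with probability proportional to the product of its $y$-values. Then
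$$\mathbb P[T\cap T'=\emptyset]=E_{2s}/E_s^2\ge1-4\varepsilon.$$
Write $\pi_f=\mathbb P[f\in T]$ and $\mu=\sum_f\pi_f^2$. For $f\ne g$, Newton's inequality $e_{s-2}e_s\le e_{s-1}^2$, applied to the other variables, gives $\mathbb P[f,g\in T]\le\pi_f\pi_g$. So $|T\cap T'|$ has mean $\mu$ and second moment at most $\mu+\mu^2$. By Cauchy–Schwarz, $\mu/(1+\mu)\le4\varepsilon$, and hence $\mu\le5\varepsilon$.

Let $\hat D$ be the sampled degree of $v$. Then $s^2=(\sum_f\pi_f)^2\le\hat D\mu$, so $\hat D\ge s^2/(5\varepsilon)$. Summing over $v$ proves the first claim.

For the second claim, put $Z=\sum_fy_f$, and let $y_{-f}$ omit the coordinate $f$. Multiplying $s\,e_s(y_{-f})\le Z\,e_{s-1}(y_{-f})$ by $y_f/e_s(y)$ gives
$$s\,y_f(1-\pi_f)\le Z\pi_f.$$
As $\pi_f\le\sqrt\mu\le1/2$, we obtain $s^2\sum_f(y_f/Z)^2\le4\mu\le20\varepsilon$. The ratio $E_s/Z^s$ is the probability that $s$ independent draws from $y/Z$ are distinct. By a union bound it lies in $[1-10\varepsilon,1]$. Therefore
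$$1-2\varepsilon\le Z^s\le1+22\varepsilon,\qquad\text{and so}\qquad|Z-1|\le22\varepsilon/s.$$

Now suppose that $x$ is unbiased and always satisfies (1). The $x_f$ are uncorrelated with mean $1$, and $\mathbb E[x_f^2]\ge1/\mathbb P[x_f>0]$. By Cauchy–Schwarz,
$$\frac{484\varepsilon^2}{s^2}\ge\operatorname{Var}Z\ge\frac1{D^2}\sum_f\Big(\frac1{\mathbb P[x_f>0]}-1\Big)\ge\frac1{\mathbb E\hat D}-\frac1D.$$
Since $1/D\le\varepsilon^2/s^2$, we get $\mathbb E\hat D\ge s^2/(485\varepsilon^2)$. Summing over $v$ gives $\mathbb E|\hat K|\ge s^2n/(970\varepsilon^2)$.

**(II)** By symmetry, $L$ is a positive multiple of the Laplacian of the complete graph. The matrix $L(x)$ is the Laplacian of a weighted graph supported on $\hat K$. By [4, Proposition 4.2], a weighted graph with a vertex of degree $D$ approximates the complete graph with condition number at least $1+2/\sqrt D-O(\sqrt D/n)$. Here the condition number is at most $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. For large $n$, every sampled degree is therefore $\Omega(\varepsilon^{-2})$.

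**(III)** Let $\bar p$ be the average of the $p_e$, and call $e$ *large* if $p_e>8k\bar p$. At most a $1/(8k)$ fraction of the edges are large. By symmetry of the complete graph, at most $1/8$ of the copies contain a large edge. Every vertex lies in the same number $t\le rn^{r-1}$ of copies, so at some vertex $v$ at most $t/8$ of them contain a large edge.

By Markov's inequality, these copies contribute at least $t/2$ to the estimate at $v$ with probability at most $1/4$. The whole estimate is at least $t/2$ with probability at least $1/2$. So with probability at least $1/4$, some copy through $v$ with no large edge survives. A union bound gives $t(8k\bar p)^k\ge1/4$. Hence $\bar p=\Omega(n^{-(r-1)/k})$, as required. $\blacksquare$
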